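\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\dd}{\mathrm{d}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{On the Stability of Infinite Server Queues with\\ Batch Arrivals and Delayed Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Customers who choose between queues using old information can make those queues oscillate. Daw and Pender asked whether batch arrivals influence this Hopf bifurcation. We answer their question for two infinite server queues with exponential service and multinomial logit choice, when batches arrive at Poisson epochs and their sizes are scaled by $n\to\infty$. In the classical fluid model, balance is stable at every delay exactly when a gain $R$ is at most one. We prove that batching replaces one by a constant $R^*$ given by the free energy of a directed polymer, and that $R^*>1$ whenever batches arrive at a fixed finite rate. The linearized system is stable at every delay if $R\le R^*$. If $R>R^*$ and the scaled batch sizes meet a density condition, it is unstable at all long delays. Without that condition, this holds for almost every such $R$ and outside a set of delays of finite measure. For logarithmically distributed batch sizes we find the growth rate, the frequency, and $R^*$ in closed form. The threshold also governs the queue itself. Its imbalance is at most of order $\sqrt n$ when $R<R^*$. For a finite batch rate under the density condition, which includes geometric batch sizes, the steady-state imbalance is of order $n$ when $R>R^*$ and the delay is long.
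\end{abstract}

\section{Introduction}

Announced queue lengths are often out of date by the time customers act on them. Customers then crowd into the queue that used to be short, as Mitzenmacher \cite{mitz} observed for load balancing. Pender, Rand, and Wesson \cite{prw} located the onset of this effect in a fluid model of two infinite server queues with information delay $\Delta$. With arrival rate $\ell$, service rate $\mu$, and logit sensitivity $\theta$, the relevant parameter is the \emph{gain} $R=\theta\ell/(2\mu)$. Balance is stable at every delay if $R\le1$. Otherwise a Hopf bifurcation occurs at
\begin{equation}\label{classical}
\Delta=\frac{\arccos(-1/R)}{\mu\sqrt{R^2-1}}.
\end{equation}
This model has since been derived from a stochastic queue \cite{prw2} and extended to time-varying rates, other announcements, asymmetric queues, and other choice functions \cite{prw3,nprw,dpr,dp2}. In these works stability is a property of a deterministic delay equation.

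Large batches lead to a different kind of limit. Daw and Pender \cite{dp} and de Graaf, Scheinhardt, and Boucherie \cite{gsb} showed that an infinite server queue remains random when it is scaled by a growing batch size. Later work treats non-stationary input and finitely many servers \cite{dfp,dhp}. In their conclusion, Daw and Pender ask how batches affect the Hopf bifurcations of queues with delayed information. To our knowledge this question has remained open.

The obstacle is that the batch scaling produces a delay equation whose feedback term is multiplied by a jump process. Its mean obeys the linearized fluid equation, but its sample paths are governed by a Lyapunov exponent on an infinite dimensional space. For stochastic delay equations there are existence theorems, bounds, and persistence criteria for such exponents \cite{ms,scheutzow,vdb}, but no general characteristic equation. In this paper we find a substitute for that equation and use it to determine the stability threshold. The change can be large. If batches of a fixed size arrive once every five mean service times, the threshold rises from $1$ to more than $10$.

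Our methods borrow from several sources. The real-rootedness in Lemma~\ref{zeros} is an instance of the phenomenon found by Heilmann and Lieb \cite{hl} and Chudnovsky and Seymour \cite{cs}. Theorem~\ref{thouless} is an analogue of the Thouless formula \cite{thouless}, and we use the subharmonicity argument of Craig and Simon \cite{craig} and an estimate in the style of Wegner \cite{wegner}. A link between long delays and directed polymers is familiar from studies of chaotic systems \cite{pazo}. The inequality $R^*>1$ is a counterpart of strong disorder for lattice polymers \cite{cv}, and concave order comparisons of polymers appear in \cite{junk}. Our exact solution extends the solvable disordered chain of Dyson \cite{dyson} to an arbitrary lag. The associated polymer is a continuous time form of the strict-weak polymer \cite{css,oo}, and invariant measures for related periodic polymers are given in \cite{cgs}.

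\subsection{Main Contributions of Paper}

For two queues with exponential service and the batch input of Subsection~\ref{modelSub}, we prove the following.
\begin{enumerate}[i)]
\item We identify the largest $R^*$ such that the linearized system is stable at every delay for all $R\le R^*$. It is determined by the free energy of a directed polymer. Above $R^*$, long delays are unstable, with exceptions that disappear under a density condition (Theorem~\ref{threshold}).
\item We show that $R^*>1$ for every batch size distribution when batches arrive at a fixed finite rate, with an explicit lower bound (Corollary~\ref{strict}).
\item For logarithmic batch sizes we give the growth rate and frequency at every gain and delay, and hence the counterpart of \eqref{classical} (Theorem~\ref{exact} and Corollary~\ref{expansion}).
\item We return to the nonlinear queue. Below $R^*$ its imbalance is $O(\sqrt n)$ in probability, uniformly in time. When the linearized system is unstable, the imbalance grows at the predicted rate. If in addition the batch rate is finite and the density condition holds, the steady-state imbalance is of order $n$ (Theorems~\ref{balance}--\ref{steady}).
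\end{enumerate}

\subsection{Organization of Paper}

Section~\ref{generalSec} treats the linearized system for general batch sizes. Section~\ref{logSec} solves the logarithmic case and uses it to bound the others. Section~\ref{queueSec} transfers these results to the queue, and Section~\ref{concSec} concludes.

\section{Batches of General Size}\label{generalSec}

We define the model in Subsection~\ref{modelSub}. In Subsection~\ref{zeroSub} we express its growth rate through the zeros of a random polynomial, and in Subsection~\ref{gainSub} we find the critical gain. Throughout, $\log^-y=\max(-\log y,0)$, and $C$ is a constant that may change from line to line.

\subsection{The Model and Its Batch Scaling}\label{modelSub}

Let $L$ be an increasing pure jump L\'evy process with L\'evy measure $\nu\ne0$ and finite mean $\ell=\int x\,\nu(\dd x)$. Write $x_t$ for its jump at time $t$. In the $n^\text{th}$ system, a jump of size $x$ brings a batch whose size has mean $nx$ and variance at most $c_0nx$, where $c_0$ is fixed. Batch sizes are independent given $L$. There are three main examples.
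\begin{itemize}
\item \emph{Fixed sizes.} Take $\nu=\lambda\delta_1$ and batches of exactly $n$ customers.
\item \emph{Geometric sizes.} Take $\nu(\dd x)=\lambda e^{-x}\dd x$ and $\mathrm{Pois}(nx)$ customers.
\item \emph{Logarithmic sizes.} Take $\nu(\dd x)=ax^{-1}e^{-x/b}\dd x$, so that $L$ is a gamma process, and $\mathrm{Pois}(nx)$ customers. Batches of size $k\ge1$ then arrive at Poisson rate $aq^k/k$, where $q=nb/(1+nb)$.
\end{itemize}
We call $\nu$ \emph{regular} if it has a density $f$ with $\sup_x xf(x)<\infty$. This is the density condition mentioned above, and the last two examples satisfy it.

Two infinite server queues $Q_1,Q_2$ have exponential service at rate $\mu>0$ and are empty up to time zero. Fix $\Delta,\theta>0$. Each customer arriving at time $t$ independently joins queue $i$ with probability proportional to $e^{-\theta Q_i(t-\Delta)/n}$. The total $Q_1+Q_2$ is the batch arrival queue of \cite{dp}, so we study the imbalance $X_t=Q_1(t)-Q_2(t)$. Set
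\[
\kappa=\theta/2,\qquad R=\kappa\ell/\mu,\qquad w=\kappa e^{\mu\Delta}.
\]
Compensating the arrivals and departures gives
\begin{equation}\label{queue}
\dd X_t=-\mu X_t\,\dd t-n\tanh(\kappa X_{t-\Delta}/n)\,\dd L_t+\dd M_t .
\end{equation}
Given $L$, the process $M$ is a martingale of finite variation. A jump of size $x$ adds at most $(1+c_0)nx$ to its variance, and departures add variance at rate $\mu(Q_1+Q_2)$. Thus
\begin{equation}\label{Mvar}
\E[M_t^2\mid L]\le(2+c_0)nL_t .
\end{equation}
Dividing \eqref{queue} by $n$, dropping $M$, and linearizing at zero leads to
\begin{equation}\label{linear}
\dd D_t=-\mu D_t\,\dd t-\kappa D_{t-\Delta}\,\dd L_t .
\end{equation}
Section~\ref{queueSec} justifies this reduction. Replacing $L_t$ by $\ell t$ recovers the equation behind \eqref{classical}.

The process $y_t=e^{\mu t}D_t$ solves the case $z=-w$ of
\begin{equation}\label{yeq}
\dd y_t=z\,y_{t-\Delta}\,\dd L_t,\qquad z\in\mathbb C .
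\end{equation}
Let $N_t(z)$ be the supremum of $|y_u|$ over $u\in[t-\Delta,t]$ and over Borel histories on $[-\Delta,0]$ that are bounded by one. These operator norms are submultiplicative, and $N_t(z)\le e^{|z|L_t}$. Kingman's subadditive ergodic theorem \cite{kingman} therefore gives, almost surely,
\[
g(z):=\lim_{t\to\infty}t^{-1}\log N_t(z)=\inf_{t>0}t^{-1}\E\log N_t(z)\in[-\infty,\infty).
\]
The \emph{growth rate} of \eqref{linear} is $\Lambda=g(-w)-\mu$. We call the linearized system \emph{stable} if $\Lambda<0$ and \emph{unstable} if $\Lambda>0$.

\subsection{Growth Rate and Frequency through Polynomial Zeros}\label{zeroSub}

We discard the null event that two jumps are exactly $\Delta$ apart. Call a set of jump times \emph{admissible} if any two of them are at least $\Delta$ apart. For a bounded interval $I$, define
\begin{equation}\label{Zdef}
Z_I(z)=\sum_{\text{admissible }\gamma\subset I}\ \prod_{t\in\gamma}zx_t,\qquad Z_t=Z_{(0,t]},
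\end{equation}
where the empty set contributes one. Sorting the sets by their last element shows that $Z_t$ solves \eqref{yeq} with history one. In the same way, $Z_{[s+\Delta,t]}$ is the value at $t\ge s$ of the solution that is zero before time $s$ and one at time $s$. Hence every solution satisfies
\begin{equation}\label{history}
y_u=y_0Z_{[\Delta,u]}+z\int_{(0,\Delta)}y_{s-\Delta}Z_{[s+\Delta,u]}\,\dd L_s,\qquad u\ge\Delta .
\end{equation}

\begin{lemma}\label{zeros}
We have $Z_I(z)=\prod_j(1+z\zeta_j)$, with at most $|I|/\Delta+1$ factors and all $\zeta_j>0$. Let $A_I(z)=\sum_j\arg(1+z\zeta_j)$. Suppose that $J$ is obtained by removing a piece of length at most $\Delta$ from one end of $I$, and that $\arg z=\vartheta\in(0,\pi)$. Then
\[
|Z_J(z)|\le e^{\pi|\cot\vartheta|}|Z_I(z)|,\qquad 0\le A_I(z)-A_J(z)\le\vartheta .
\]
\end{lemma}

\begin{proof}
By reflection we may remove the piece from the right. Suppose first that $I$ has finitely many jumps $t_1<t_2<\cdots$. The polynomial $P_j$ formed from the first $j$ of them satisfies
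\[
P_j=P_{j-1}+zx_{t_j}P_{r(j)},\qquad r(j)=\#\{i:t_i\le t_j-\Delta\}.
\]
We claim that the $P_j$ are nonzero and have arguments $0=a_0\le a_1\le\cdots$ with $a_j-a_{r(j)}<\vartheta$. Assume this up to $j-1$. Since $r$ is nondecreasing, $P_j/P_{j-1}=1+\xi$ with
\[
\arg\xi=\vartheta-(a_{j-1}-a_{r(j)})\in(0,\vartheta].
\]
Thus $0<\arg(1+\xi)<\arg\xi$, which proves the claim.

For $0\le s\le1$, the derivative of $\log(1+s\xi)$ has argument in $(0,\vartheta]$. It follows that $\log|P_j/P_{j-1}|\ge-|\cot\vartheta|(a_j-a_{j-1})$. Also, $a_j$ and the sum of the arguments of the factors of $P_j$ are continuous branches of the same argument that vanish as $z\to0$, so they agree. If $t_j$ is the last jump in $I$, then $Z_J=P_i$ for some $r(j)\le i\le j$, and both inequalities follow. The zeros are real by the claim, and negative because the coefficients are nonnegative.

In general, keep only the jumps larger than $\epsilon$ and let $\epsilon\to0$. The degrees are bounded and the coefficients converge, so all the assertions pass to the limit.
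\end{proof}

The limiting distribution of the $\zeta_j$ takes the place of the characteristic equation.

\begin{theorem}\label{thouless}
For each $\Delta>0$ there is a nonzero measure $m$ on $(0,\infty)$, with mass at most $1/\Delta$ and first moment at most $\ell$, such that
\[
p(z):=\int\log(1+z\zeta)\,m(\dd\zeta)=\lim_{t\to\infty}t^{-1}\log Z_t(z)\quad\text{a.s., for each }z>0 .
\]
For every $\kappa>0$,
\begin{equation}\label{formula}
\Lambda=-\mu+\int\log|1-w\zeta|\,m(\dd\zeta).
\end{equation}
Define the frequency $\omega=\pi m((1/w,\infty))$. For all but countably many $\kappa$, the solution $e^{-\mu s}Z_s(-w)$ of \eqref{linear} has on average $\omega t/\pi+o(t)$ sign changes in $[0,t]$.
\end{theorem}

\begin{proof}
For $z>0$, $\log Z_I(z)$ is subadditive over adjacent intervals and superadditive over intervals separated by $\Delta$. So the limit $p(z)$ exists almost surely and in mean, and
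\begin{equation}\label{sandwich}
p(z)\,t\le\E\log Z_t(z)\le p(z)(t+\Delta).
\end{equation}
In particular $p(z)>0$. Let $m_t=t^{-1}\E\sum_j\delta_{\zeta_j}$, using the factors of $Z_t$. Its mass is at most $1/\Delta+1/t$, and its first moment is $\ell$ because $\sum_j\zeta_j=L_t$. Along a vaguely convergent subsequence we may therefore integrate any continuous function that vanishes at zero and is $o(\zeta)$ at infinity. Every subsequential limit $m$ thus represents $p$. Since $p'(z)=\int(z+1/\zeta)^{-1}m(\dd\zeta)$ is a Stieltjes transform, the limit is unique.

For nonreal $z$ and $t\ge3\Delta$, Equation~\eqref{history} and Lemma~\ref{zeros} give
\[
|Z_t(z)|\le N_t(z)\le C(1+|z|L_\Delta)|Z_t(z)|,
\]
with $C$ depending only on $z$. Hence $g(z)=U(z):=\int\log|1+z\zeta|\,m(\dd\zeta)$ off the real axis.

Now $\log N_t(z)$ is the logarithm of the norm of an operator-valued polynomial. It is therefore subharmonic, and it is at most $|z|L_t$. So $g$ is the decreasing limit, along $t=2^k\Delta$, of the subharmonic functions $t^{-1}\E\log N_t$. As $g(0)=0$, it is subharmonic on $\mathbb C$, and so is $U$. Subharmonic functions that agree almost everywhere agree everywhere \cite[Chapter 2]{ransford}. This proves \eqref{formula}.

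Finally, exclude the countably many $w$ for which $1/w$ is an atom of $m$ or of some $m_t$ with $t$ rational. Let $k_t$ count the factors of $Z_t$ with $\zeta_j>1/w$. Whenever $Z_t(-w)\ne0$, its sign is $(-1)^{k_t}$, and $A_{(0,t]}(z)\to\pi k_t$ as $z\to-w$ from above. By Lemma~\ref{zeros}, $k_t$ is nondecreasing over such times and grows by at most one between two of them that are within $\Delta$ of each other. Almost surely all rational times are of this kind. So $k_t$ counts the sign changes up to a rational time $t$, and $\E k_t/t=m_t((1/w,\infty))\to\omega/\pi$.
\end{proof}

\subsection{The Critical Gain}\label{gainSub}

Let $L^1,L^2,\dots$ be independent copies of $L$, and set
\begin{equation}\label{W}
W_k=\int_{0<s_1<\dots<s_k}e^{-\mu s_k}\,\dd L^1_{s_1}\cdots\dd L^k_{s_k}.
\end{equation}
For fixed batch sizes, $W_1$ is the steady-state batch scaling limit found in \cite{dp}. In general, $W_k$ is the partition function of a directed polymer with $k$ levels.

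Fix $\epsilon>0$ with $\nu((\epsilon,\infty))>0$. The \emph{greedy path} takes the next available jump larger than $\epsilon$ at each level. Its weight shows that $\E\log W_k>-\infty$. Splitting paths after level $k$ and applying Jensen's inequality gives $\E\log W_{k+j}\ge\E\log W_k+\E\log W_j$. We may therefore define
\begin{equation}\label{Rstar}
F=\lim_{k\to\infty}\frac{\E\log W_k}{k}=\sup_k\frac{\E\log W_k}{k},\qquad R^*=\frac{\ell}{\mu}\,e^{-F}.
\end{equation}
Since $\E W_k=(\ell/\mu)^k$, we have $1\le R^*<\infty$. Note that $\log(R/R^*)=\log\kappa+F$.

In the delay equation, the levels are shifts of a single process. Let $W_k^\Delta$ be \eqref{W} with $\dd L^j_s$ replaced by $\dd L_{s+(j-1)\Delta}$. Equivalently,
\begin{equation}\label{WD}
\kappa^kW_k^\Delta=\sum_{\text{admissible }0<t_1<\dots<t_k}w^kx_{t_1}\cdots x_{t_k}\,e^{-\mu(t_k+\Delta)}.
\end{equation}

\begin{lemma}\label{cover}
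For all $k$ and $\Delta$, we have $\E\log W_k^\Delta\le\E\log W_k\le kF$.
\end{lemma}

\begin{proof}
Cut time into cells of length $\Delta/2^q$. In both integrals, require the $s_j$ to lie in distinct cells within $(0,q\Delta]$, and round $s_k$ up to the end of its cell in the exponential. The resulting sums increase to $W_k^\Delta$ and $W_k$ as $q\to\infty$.

The first sum is a polynomial in the cell masses of $L$, and no monomial uses a cell twice. The second has the law of the same polynomial with each level given its own independent copy of each cell. Make this replacement one cell at a time. Given the other cells, it changes $B_0+B\xi$ into $B_0+\sum_jB_j\xi_j$. Here all $B_j\ge0$, $B=\sum_{j\ge1}B_j$, and the $\xi_j$ are independent copies of $\xi$. If $B>0$ and $f$ is concave, then
\[
\E f\Big(B_0+\sum_jB_j\xi_j\Big)\ge\sum_j\frac{B_j}{B}\,\E f(B_0+B\xi_j)=\E f(B_0+B\xi).
\]
Take $f(y)=\log(\delta+y)$, let $q\to\infty$, and then let $\delta\to0$.
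\end{proof}

We first study $\bar\Lambda=p(w)-\mu$, the growth rate when the sign of the feedback is reversed. By Theorem~\ref{thouless}, $\Lambda<\bar\Lambda$, and $\bar\Lambda$ is strictly increasing in $\kappa$.

\begin{proposition}\label{positive}
Let $R\ge R^*$. Then $\Delta\bar\Lambda\le\log(R/R^*)$ for every $\Delta$, and $\Delta\bar\Lambda\to\log(R/R^*)$ as $\Delta\to\infty$.
\end{proposition}

\begin{proof}
\emph{Upper bound.} Divide time into blocks of length $T$, each followed by a gap of length $\Delta$. Let $Y_i$ be the largest term of the polynomial $Z_I(w)$ of the $i^\text{th}$ block, and let $k_i\le K:=T/\Delta+1$ be its degree. The pairs $(Y_i,k_i)$ are i.i.d. By \eqref{sandwich},
\[
\E\log Y_1\ge p(w)T-\log(K+1).
\]
For large $T$ this is positive, so $\E k_1>0$.

Given $k>K$, let $\sigma$ be the first $i$ with $k_1+\dots+k_i>k-K$. In \eqref{WD}, keep the sets that use $k_i$ points from block $i$ for each $i\le\sigma$ and choose the remaining points greedily. There are at most $K$ remaining points. Each contributes a factor of at least $\kappa\epsilon e^{-\mu S}$, where $S$ is an exponential waiting time. Lemma~\ref{cover} and Wald's identity give, as $k\to\infty$,
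\[
k(\log\kappa+F)\ge\E\sigma\,\big(\E\log Y_1-\mu(T+\Delta)\big)-O(1),\qquad \E\sigma\,\E k_1=k+O(1).
\]
Because $\log\kappa+F\ge0$ and $\E k_1\le K$, we obtain
\[
K\log(R/R^*)\ge p(w)T-\log(K+1)-\mu(T+\Delta).
\]
Divide by $T$ and let $T\to\infty$.

\emph{Lower bound.} Fix $k$ and write $p=p(w)$. Consider the sets $\gamma$ of jump times $t_j=s_j+(j-1)\Delta$ with $0<s_1<\dots<s_k\le\Delta$. Put $r_\gamma=k\Delta+s_k$ and $v_\gamma=e^{-pr_\gamma}\prod_jwx_{t_j}$. Include also the empty set, with $r_\emptyset=k\Delta$ and $v_\emptyset=e^{-pk\Delta}$. For $t\ge(k+1)\Delta$,
\[
e^{-pt}Z_t(w)\ge\sum_\gamma v_\gamma\,e^{-p(t-r_\gamma)}Z_{(r_\gamma,t]}(w).
\]
The $v_\gamma$ and $r_\gamma$ depend only on $L$ up to time $k\Delta$. So Jensen's inequality shows that $f(t)=\E\log Z_t(w)-pt$ satisfies
\[
f(t)\ge\E\log\sum_\gamma v_\gamma+\inf_{u\ge t-(k+1)\Delta}f(u).
\]
By \eqref{sandwich}, $f$ is bounded. Taking the lower limit in $t$ gives $\E\log\sum_\gamma v_\gamma\le0$.

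Suppose that $\Delta\bar\Lambda\le c$ along a sequence $\Delta\to\infty$. Replacing $p$ by $p'=\mu+c/\Delta\ge p$ decreases the weights. Since the $k$ levels use disjoint parts of $L$,
\[
\E\log\Big(\kappa^ke^{-kc}\int_{0<s_1<\dots<s_k\le\Delta}e^{-p's_k}\,\dd L^1_{s_1}\cdots\dd L^k_{s_k}+e^{-p'k\Delta}\Big)\le0 .
\]
The expression in parentheses tends to $\kappa^ke^{-kc}W_k$. Its logarithm is at least $-C(1+S)$, where $S$ is now the endpoint of the greedy path: use that path if $S\le\Delta$, and the last term otherwise. Fatou's lemma gives $c\ge\log\kappa+k^{-1}\E\log W_k$. Let $k\to\infty$.
\end{proof}

It remains to show that the alternating signs in $Z_t(-w)$ cause little cancellation.

\begin{theorem}\label{threshold}
Fix $\nu$ and $\mu$, and let $R^*$ be given by \eqref{Rstar}.
\begin{enumerate}[i)]
\item If $R\le R^*$, then $\Lambda<0$ for every $\Delta>0$.
\item For almost every $R>R^*$,
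\begin{equation}\label{longdelay}
\Delta\Lambda\longrightarrow\log(R/R^*)>0
\end{equation}
as $\Delta\to\infty$ outside a set of delays of finite Lebesgue measure.
\item If $\nu$ is regular, then \eqref{longdelay} holds for every $R>R^*$, with no exceptional delays. In this case the linearized system is stable at every delay if and only if $R\le R^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{positive} gives $\bar\Lambda\le0$ at $R=R^*$. Hence $\Lambda<\bar\Lambda\le0$ for $R\le R^*$, which is i).

Now fix $\kappa_1$ with gain above $R^*$, and let $w_1=\kappa_1e^{\mu\Delta}$. Proposition~\ref{positive} gives $\Delta p(w_1)=\log w_1+O(1)$. The function $p$ does not depend on $\mu$. So the same proposition with service rate $\mu/2$ gives $\Delta p(w_0)=\log w_0+O(1)$, where $w_0=\kappa_0e^{\mu\Delta/2}$ and $\kappa_0$ is a large constant. By convexity of $u\mapsto p(e^u)$, we have $\Delta w_1p'(w_1)\ge1-C/\Delta$ for large $\Delta$. Since $\Delta m$ has mass at most one,
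\begin{equation}\label{localmass}
\Delta\int\frac{m(\dd\zeta)}{1+w_1\zeta}\le1-\Delta w_1p'(w_1)\le\frac C\Delta .
\end{equation}
For $\kappa\in[\kappa_1,2\kappa_1]$, Equation~\eqref{formula} gives
\begin{equation}\label{error}
\mathcal E:=\Delta(\bar\Lambda-\Lambda)=\Delta\int\log\Big|\frac{1+w\zeta}{1-w\zeta}\Big|\,m(\dd\zeta)
\le C\Delta\int\frac{1+\log^-|\log w\zeta|}{1+w_1\zeta}\,m(\dd\zeta).
\end{equation}
The numerator on the right is bounded in $L^2([\kappa_1,2\kappa_1],\dd\kappa)$, uniformly in $\zeta$ and $\Delta$. Minkowski's inequality and \eqref{localmass} give $\int\mathcal E^2\,\dd\kappa\le C\Delta^{-2}$. By Fubini's theorem, $\Delta^{1/2}\mathcal E^2$ is integrable over large $\Delta$ for almost every $\kappa$. For such $\kappa$, the delays with $\mathcal E>\Delta^{-1/4}$ have finite measure. Together with Proposition~\ref{positive}, this proves ii).

For iii), we show that the image of $m$ under $\zeta\mapsto\log\zeta$ has density at most $\sup_xxf(x)$. It is enough to prove this for $m_t$, and by truncation we may assume that $\nu$ has finite mass $\lambda$. Multiplying all jumps by $e^\delta$ multiplies all $\zeta_j$ by $e^\delta$. Do this one jump at a time, and track the number of $\zeta_j$ above an arbitrary level $1/y$.

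As a function of one jump size $x$, we have $Z_t(z)=P(z)+xP_1(z)$. Almost surely $P(-y)\ne0$, since it is a nonzero polynomial in the other sizes. So the count can change at only one value $x^*$. It changes there by at most one, because a multiple zero at $-y$ would split into nonreal zeros for some nearby $x$, contrary to Lemma~\ref{zeros}. The probability that $x\le x^*\le e^\delta x$ is at most $\delta\sup_xxf(x)/\lambda$. There are $\lambda t$ jumps on average, and the density bound follows.

Take $\kappa=\kappa_1$ in \eqref{error}. The region $|\log w\zeta|\ge\Delta^{-2}$ contributes $O(\Delta^{-1}\log\Delta)$ by \eqref{localmass}. The remaining region contributes $O(\Delta^{-1}\log\Delta)$ by the density bound. Thus $\mathcal E\to0$.
\end{proof}

\begin{remark}
Exceptional delays do occur for fixed batch sizes. Isolated runs of $j$ batches with consecutive gaps in $(\Delta/2,\Delta)$ appear at a positive rate. Each contributes to $Z_t$ a factor $P_j$, where $P_j=P_{j-1}+zP_{j-2}$ and $P_0=P_{-1}=1$. Hence $m$ has atoms at $4\cos^2(i\pi/(j+2))$ for $1\le i<(j+2)/2$, whatever the delay. By \eqref{formula}, $\Lambda=-\infty$ for a dense set of $w>1/4$.
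\end{remark}

\section{Batches of Logarithmic Size}\label{logSec}

We now take $\nu(\dd x)=ax^{-1}e^{-x/b}\dd x$, so that $\ell=ab$. We compute $\Lambda$ and $\omega$ in Subsection~\ref{exactSub}, and in Subsection~\ref{compareSub} we use the answer to bound $R^*$ for other batch sizes.

\subsection{The Bifurcation Curve in Closed Form}\label{exactSub}

Let $\psi=\Gamma'/\Gamma$ be the digamma function. For any $c,Y>0$, let $\mathcal H$ be the polygonal contour from $-\infty-iY$ through $c-iY$ and $c+iY$ to $-\infty+iY$.

\begin{theorem}\label{exact}
For logarithmic batch sizes and all $\kappa,\Delta>0$,
\begin{equation}\label{closed}
\Delta(\Lambda+i\omega)=\log(\kappa b)+i\pi+
\frac{\int_{\mathcal H}\psi(s)\,\Gamma(s)(\kappa b)^se^{i\pi s}e^{\Delta(\mu s-a\psi(s))}\,\dd s}
{\int_{\mathcal H}\Gamma(s)(\kappa b)^se^{i\pi s}e^{\Delta(\mu s-a\psi(s))}\,\dd s},
\end{equation}
and the denominator is never zero.
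\end{theorem}

\begin{proof}
We first compute $p(z)$ for $z>0$. Set $v=\log(bz)$. Cut time into cells of length $h$. Their masses are $bG_j$, where the $G_j$ are i.i.d.\ gamma variables with shape $\alpha=ah$ and scale one. Let $y_j$ be the sum \eqref{Zdef}, taken instead over the sets in the first $j$ cells whose cell indices differ by more than $K$. Then
\[
y_{j+1}=y_j+e^vG_{j+1}y_{j-K}.
\]
The ratios $u_j=y_{j-1}/y_j$ evolve by the rule $1/u_{K+1}=1+e^vG_{K+1}u_1\cdots u_K$. Give $(u_1,\dots,u_K)\in(0,1)^K$ the density proportional to
\[
\exp\Big(-\frac{e^{-v}}{u_1\cdots u_K}\Big)\prod_{i=1}^Ku_i^{-1}(1-u_i)^{\alpha-1}.
\]
Changing variables from $G_{K+1}$ to $u_{K+1}$ shows that $(u_1,\dots,u_{K+1})$ has density proportional to
\[
\exp\Big(-\frac{e^{-v}}{u_1\cdots u_{K+1}}\Big)\prod_{i=1}^{K+1}u_i^{-\alpha-1}(1-u_i)^{\alpha-1}.
\]
This is symmetric, so the first density is stationary. (For $K=1$ it is Dyson's solution \cite{dyson}.) Any two positive solutions of the recursion have a bounded ratio, so the growth rate per unit time is $-h^{-1}\E\log u_1$.

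Insert the Mellin formula $e^{-y}=\frac1{2\pi i}\int_{\mathrm{Re}\,s=c}\Gamma(s)y^{-s}\,\dd s$ and evaluate the beta integrals. The growth rate becomes
\[
\frac{\int\Gamma(s)e^{sv}\,\big(\Gamma(s)/\Gamma(s+\alpha)\big)^K\,h^{-1}\big(\psi(s+\alpha)-\psi(s)\big)\,\dd s}{\int\Gamma(s)e^{sv}\,\big(\Gamma(s)/\Gamma(s+\alpha)\big)^K\,\dd s}.
\]
When $h=\Delta/K$, the rate $p(z)$ lies between the rates for the lags $K$ and $K-1$. On the line of integration,
\[
\Big|\frac{\Gamma(s)}{\Gamma(s+\alpha)}\Big|\le\frac{\Gamma(c)}{\Gamma(c+\alpha)},\qquad|\psi(s+\alpha)-\psi(s)|\le\alpha\psi'(c).
\]
Clearing denominators and letting $K\to\infty$, dominated convergence gives $p(z)\Psi=\Psi_1$, where
\[
\Psi(v,\Delta)=\frac1{2\pi i}\int\Gamma(s)e^{sv-a\Delta\psi(s)}\,\dd s,\qquad
\Psi_1(v,\Delta)=\frac a{2\pi i}\int\psi'(s)\Gamma(s)e^{sv-a\Delta\psi(s)}\,\dd s .
\]

In the region $\mathrm{Re}\,s\le c$, $|\mathrm{Im}\,s|\ge Y$, we have $\psi(s)=\log s+O(1)$ and $\psi'(s)=O(1)$. By Stirling's formula we may move the line to $\mathcal H$. There $\Gamma$ decays faster than any exponential, so $\Psi$ and $\Psi_1$ are entire in $(v,\Delta)$. The identity $p(e^v/b)\Psi=\Psi_1$ then extends to the strip $|\mathrm{Im}\,v|<\pi$. Integration by parts gives
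\begin{equation}\label{parts}
\Delta\Psi_1=v\Psi+\frac1{2\pi i}\int_{\mathcal H}\psi(s)\Gamma(s)e^{sv-a\Delta\psi(s)}\,\dd s=v\Psi-\frac1a\,\partial_\Delta\Psi .
\end{equation}
Since $\mathrm{Re}\,p(z)\le\ell|z|$ for every delay, it follows that in the strip
\[
\partial_\Delta|\Psi|^2\ge2a\big(\mathrm{Re}\,v-\Delta\ell|z|\big)|\Psi|^2,\qquad\Psi(v,0)=\exp(-e^{-v}).
\]
So $|\Psi|$ has a positive lower bound that is locally uniform up to the boundary, and $\Psi\ne0$ on the closed strip.

Finally, let $z=-w+i\epsilon$ with $\epsilon\downarrow0$. By monotone convergence and \eqref{formula}, $\mathrm{Re}\,p(z)\to\Lambda+\mu$. This limit is finite, so $m$ has no atom at $1/w$, and $\mathrm{Im}\,p(z)\to\omega$. Substituting $v=\log(\kappa b)+\mu\Delta+i\pi$ in \eqref{parts} gives \eqref{closed}.
\end{proof}

The zero set of the real part of \eqref{closed} is the counterpart of the Hopf curve \eqref{classical}. Let $\Delta_{\mathrm{cr}}=\inf\{\Delta>0:\Lambda\ge0\}$.

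\begin{corollary}\label{expansion}
For logarithmic batch sizes, let $\rho>0$ solve $\psi'(\rho)=\mu/a$. Then
\begin{equation}\label{Rgamma}
R^*=\frac{e^{-\psi(\rho)}}{\psi'(\rho)} .
\end{equation}
With derivatives evaluated at $\rho$, put $C_*=(\psi'\psi'''-\psi''^2)/(2a\psi''^2)>0$. As $\Delta\to\infty$, locally uniformly in $R$,
\begin{equation}\label{twoterm}
\Delta(\Lambda+i\omega)=\Big(\log\frac R{R^*}+i\pi\Big)\Big(1+\frac{\psi'}{a\Delta\psi''}\Big)-\frac{C_*}{\Delta}+O(\Delta^{-2}).
\end{equation}
As $\Delta\to0$, we have $\Lambda\to-\mu+\int\log|1-\kappa x|\,\nu(\dd x)$. As $R\downarrow R^*$, we have $\Delta_{\mathrm{cr}}\sim C_*/\log(R/R^*)$.
\end{corollary}

\begin{proof}
Let $h(s)=\mu s-a\psi(s)$, so that $h'(\rho)=0$ and $h''(\rho)>0$. Take $c=\rho$. The partial fraction series for $\psi$ shows that $\mathrm{Re}\,\psi(\rho+iy)$ is strictly increasing in $|y|$. For large $Y$, we also have $\mathrm{Re}\,\psi\ge\psi(\rho)+1$ on the horizontal parts of $\mathcal H$. So Laplace's method applies at $\rho$, with integrable amplitude $B(s)=\Gamma(s)(\kappa b)^se^{i\pi s}$. The ratio of integrals in \eqref{closed} equals
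\[
\psi+\frac1\Delta\Big(-\frac{\psi''}{2h''}-\frac{\psi'B'}{h''B}+\frac{\psi'h'''}{2h''^2}\Big)+O(\Delta^{-2}),
\]
evaluated at $\rho$. In particular $\Delta\Lambda\to\log(\kappa b)+\psi(\rho)$. Since $R=\kappa b/\psi'(\rho)$, Theorem~\ref{threshold} gives \eqref{Rgamma}, and \eqref{twoterm} follows by substitution. The representation
\[
\psi'(s)=\int_0^\infty\frac{ue^{-su}}{1-e^{-u}}\,\dd u
\]
and the Cauchy--Schwarz inequality give $C_*>0$.

The same representation, the Mellin formula, and the substitution $e^u=1+zx$ give $\Psi_1/\Psi=\int\log(1+zx)\,\nu(\dd x)$ at $\Delta=0$. The ratio $\Psi_1/\Psi$ is continuous on the closed strip for $\Delta\ge0$, so analytic continuation yields the short delay limit. At $R=R^*$ this limit is strictly less than $\lim_{\Delta\to0}\bar\Lambda\le0$. By Theorem~\ref{threshold} and continuity, $\Lambda<0$ on any given bounded range of delays once $R$ is close enough to $R^*$. The real part of \eqref{twoterm} then locates $\Delta_{\mathrm{cr}}$.
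\end{proof}

\begin{remark}
Batching changes the shape of the curve as well as its position. The critical delay diverges like $(R-R^*)^{-1}$, whereas \eqref{classical} diverges like $(R-1)^{-1/2}$. Moreover, $\int\log|1-\kappa x|\,\nu(\dd x)\to\infty$ with $\kappa$. So at high gain the system is unstable at all sufficiently short delays, which never happens in the fluid model. As $a\to\infty$ the batches become negligible, and \eqref{Rgamma} gives $\log R^*\sim\mu^2/(24a^2)$.
\end{remark}

\subsection{Generalizing through Comparison}\label{compareSub}

Let $\phi(s)=\int(1-e^{-sx})\,\nu(\dd x)$ be the Laplace exponent of $L$. Among inputs with the same mean, a smaller $\phi$ indicates greater variability.

\begin{proposition}\label{order}
If two inputs have the same mean $\ell$ and $\phi_1\le\phi_2$ on $(0,\infty)$, then $R_1^*\ge R_2^*$.
\end{proposition}

\begin{proof}
For $z>0$, $Z_t(z)$ is the increasing limit of the cell polynomials in the proof of Theorem~\ref{exact}, along $h=\Delta/K$ with $K=2^q$. Take $t$ to be a multiple of $\Delta$. As a function of one cell mass $\xi$, such a polynomial has the form $B_0(1+B\xi)$ with $B_0\ge1$ and $B\ge0$. Now
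\[
\E\log(1+B\xi)=\int_0^\infty\big(1-e^{-h\phi(Bu)}\big)\frac{e^{-u}}u\,\dd u
\]
is increasing in $\phi$. Replacing the cells one at a time gives $p_1\le p_2$. Apply Proposition~\ref{positive} with a large gain.
\end{proof}

\begin{corollary}\label{strict}
Suppose that $\nu$ has finite mass $\lambda$, and let $\psi'(\rho)=\mu/\lambda$. Then
\[
R^*\ge\frac{e^{-\psi(\rho)}}{\psi'(\rho)}>1 .
\]
For fixed batch sizes with $\lambda\le\mu$, we also have $\frac\lambda\mu e^{\mu/\lambda-1}\le R^*\le\frac\lambda\mu e^{\mu/\lambda}$.
\end{corollary}

\begin{proof}
By Jensen's inequality, $\phi(s)\le\lambda(1-e^{-s\ell/\lambda})\le\lambda\log(1+s\ell/\lambda)$. The last expression is the exponent of the gamma process with $a=\lambda$ and mean $\ell$. So Proposition~\ref{order} and \eqref{Rgamma} give the first inequality. That exponent increases with $a$, so \eqref{Rgamma} is nonincreasing in $a$. It is also analytic, nonconstant, and at least one. Hence it never equals one.

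For fixed sizes, the greedy path has the earliest possible endpoint $S$, and $\E S=k/\lambda$. Thus $e^{-\mu S}\le W_k\le e^{-(\mu-\lambda)S}W_k'$, where $W_k'$ is \eqref{W} with $\lambda$ in place of $\mu$. Since $\E W_k'=1$, we get $-\mu/\lambda\le F\le1-\mu/\lambda$.
\end{proof}

\section{Limiting Results for the Queue}\label{queueSec}

We return to the nonlinear system \eqref{queue} with general $\nu$. We treat gains below $R^*$ in Subsection~\ref{balanceSub}, the onset of imbalance in Subsection~\ref{onsetSub}, and the steady state in Subsection~\ref{steadySub}.

\subsection{Balance below the Critical Gain}\label{balanceSub}

\begin{theorem}\label{balance}
If $R<R^*$, then for each $\Delta>0$ the family $\{X_t/\sqrt n:n\ge1,\ t\ge0\}$ is tight.
\end{theorem}

\begin{proof}
Let $S_t=\int_0^te^{-\mu(t-s)}\dd L_s$, so that $\E[Q_1(t)+Q_2(t)\mid L]=nS_t$. The conditional variance of $\int_0^te^{-\mu(t-s)}\dd M_s$ is at most
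\[
(1+c_0)nS_t+n\mu\int_0^te^{-2\mu(t-s)}S_s\,\dd s\le(2+c_0)nS_t .
\]
Since $|\tanh u|\le|u|$, the function $v_t=\E[|X_t|\mid L]/\sqrt n$ satisfies
\[
v_t\le C(1+\kappa S_t)+\kappa\int_0^te^{-\mu(t-s)}v_{s-\Delta}\,\dd L_s .
\]
Induction over intervals of length $\Delta$ gives $v_t\le C(2V_t-1)$, where $V=1$ up to time zero and
\[
V_t=1+\kappa\int_0^te^{-\mu(t-s)}V_{s-\Delta}\,\dd L_s .
\]
Expand this equation and reverse time. By \eqref{WD}, $V_t$ is stochastically smaller than
\[
V_\infty=1+\sum_{k\ge1}\kappa^kW_k^\Delta=1+\int_0^\infty e^{-\mu(s+\Delta)}\,\dd Z_s(w).
\]
Proposition~\ref{positive} and strict monotonicity give $p(w)<\mu$, so $V_\infty$ is almost surely finite. Finally, $\PP(|X_t|>K\sqrt n)\le\E\min(1,2CV_\infty/K)$, which tends to zero as $K\to\infty$.
\end{proof}

\subsection{The Onset of Imbalance}\label{onsetSub}

The next result identifies $\Lambda$ in the queue. In particular, if $\Lambda>0$, then for every $\epsilon>0$ the imbalance exceeds $n^{1-\epsilon}$ within a time of order $\log n$, with probability tending to one.

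\begin{theorem}\label{onset}
Let $\beta=\max(\Lambda,0)$, and fix $r>0$ with $2\beta r<1$. As $n\to\infty$,
\[
\frac{1}{\log n}\,\log\max_{t\le r\log n}|X_t|\longrightarrow\frac12+\beta r\quad\text{in probability.}
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the response function.} Let $G(t,s)=e^{-\mu(t-s)}Z_{[s+\Delta,t]}(-w)$ be the response of \eqref{linear} to a unit impulse at time $s$. Put $\sigma^2(u)=\int_{(0,u]}G(u,s)^2\,\dd L_s$. We claim that almost surely, as $T\to\infty$,
\begin{equation}\label{green}
\sup_{0\le s\le t\le T}|G(t,s)|e^{-\beta(t-s)}\le e^{o(T)},\qquad\sup_{u\le T}\sigma(u)\ge e^{\beta T-o(T)}.
\end{equation}
For the first bound, fix $\epsilon>0$. Choose $t_0$ and $K$ with $\E\max(\log N_{t_0}(-w),-K)\le(\mu+\beta+\epsilon)t_0$. Apply the strong law to these truncated logarithms over successive blocks of length $t_0$. Every consecutive sum within $[0,T]$ then differs from its mean by $o(T)$, uniformly. An incomplete block costs at most $w$ times the increment of $L$ over a block, which is also $o(T)$. Submultiplicativity gives the bound.

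For the second bound, let $s_0$ be a jump time. If $\beta=0$, take $u=s_0$. If $\beta>0$, sort admissible sets by their first element to get, for $u\ge s_0+\Delta$,
\[
Z_{[\Delta,u]}=Z_{[s_0+\Delta,u]}+z\int_{[\Delta,s_0+\Delta)}Z_{[s+\Delta,u]}\,\dd L_s .
\]
With \eqref{history} and the Cauchy--Schwarz inequality, this gives $N_T(-w)\le Ce^{\mu T}\sup_{u\le T}\sigma(u)$ for large $T$, where $C$ depends on $L$ but not on $T$. This proves \eqref{green}.

\emph{Step 2: the upper bound.} Condition on $L$. Set $T=r\log n$ and $\eta=1-2\beta r$, and fix $0<\delta<\eta/12$. Let $Y_t=\int_0^tG(t,s)\,\dd M_s$. The process $Y-M$ solves \eqref{linear} with the added forcing $-\mu M_t\,\dd t-\kappa M_{t-\Delta}\,\dd L_t$. So \eqref{Mvar}, Doob's inequality, and \eqref{green} give
\[
|Y_t|\le n^{1/2+\delta}e^{\beta t}\quad\text{for all }t\le T,
\]
with probability tending to one. Also,
\[
X_t-Y_t=\int_0^tG(t,s)\big(\kappa X_{s-\Delta}-n\tanh(\kappa X_{s-\Delta}/n)\big)\,\dd L_s,
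\]
and the bracket is at most $\kappa^3|X_{s-\Delta}|^3/(3n^2)$ in modulus. If $|X_s|\le2n^{1/2+\delta}e^{\beta s}$ for all $s\le t-\Delta$, then for large $n$
\begin{equation}\label{close}
|X_t-Y_t|\le n^{1/2-\eta+3\delta+o(1)}e^{\beta t}\le n^{1/2-2\delta}e^{\beta t}.
\end{equation}
By induction over intervals of length $\Delta$, both bounds hold up to time $T$. This gives the upper bound in the theorem.

\emph{Step 3: the lower bound.} Choose $u\le T$, depending only on $L$, with $\sigma(u)\ge n^{-o(1)}e^{\beta T}$. Write $\tau_s=\tanh(\kappa X_{s-\Delta}/n)$. Using one uniform variable per customer, couple each choice of queue with a fair coin, so that the two disagree with probability $|\tau_s|/2$. Let $M^0$ be the martingale in \eqref{queue} for the system that follows the coins, and let $Y^0_u=\int_0^uG(u,s)\,\dd M^0_s$.

Stop at the first time that $|X_t|>2n^{1/2+\delta}e^{\beta T}$. Until then, $|\tau_s|\le\epsilon_n:=2\kappa n^{\delta-\eta/2}$. A jump of size $x$ adds at most $(2+c_0)\epsilon_nnx$ to the variance of $M-M^0$. The later departures of its mismatched customers add at most $2\epsilon_nnx$. By Chebyshev's inequality and Step 2,
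\[
|Y_u-Y_u^0|\le n^{1/2-\eta/4+\delta}e^{\beta T}\le n^{1/2-2\delta}e^{\beta T}
\]
with probability tending to one.

Given also the batch sizes $B_s$, the variable $Y_u^0$ is a sum of independent symmetric terms, one for each customer. Each term is bounded by $(2+\mu T)\sup_s|G(u,s)|$. The term of a customer arriving at time $s$ is a fair sign times a variable with mean $G(u,s)$. So the total variance is at least $\sum_sB_sG(u,s)^2$. This sum has mean $n\sigma^2(u)$ and variance at most $c_0n\sigma^2(u)\sup_sG(u,s)^2$. It therefore exceeds $n\sigma^2(u)/2$ with probability tending to one. The Berry--Esseen inequality now gives
\[
\PP\big(|Y_u^0|\le n^{1/2-\delta}e^{\beta T}\mid L\big)\to0 .
\]
Combine this with \eqref{close} and let $\delta\to0$.
\end{proof}

\subsection{Imbalance in Steady State}\label{steadySub}

For fixed $n$, the system regenerates whenever it has been empty for $\Delta$ time units. Hence $X_t$ converges in distribution to a steady-state imbalance $X_\infty(n)$, and $\E|X_\infty(n)|\le n\ell/\mu$.

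\begin{theorem}\label{steady}
Suppose that $\nu$ is finite and regular. If $\Lambda>0$, then
\[
\lim_{\epsilon\to0}\limsup_{n\to\infty}\PP\big(|X_\infty(n)|\le\epsilon n\big)=0 .
\]
In particular, this holds for every $R>R^*$ and all sufficiently long delays.
\end{theorem}

\begin{proof}
Cut time at each instant that comes exactly $\Delta$ after the most recent jump of $L$. The cycles of $L$ between cuts are i.i.d. Their length $S$ and number of jumps $J$ have finite moments of all orders. At a cut, every solution of \eqref{yeq} has been constant for $\Delta$ time units. So a cycle $(0,S]$ multiplies each solution of \eqref{linear} by $A=e^{-\mu S}Z_S(-w)$. The strong law gives $\E\log|A|=\Lambda\,\E S>0$.

Consider the stationary system as seen from a cut at time zero. Write $X=X_0$ and $H_t=\log(|X_t|+\sqrt n)$, and let $M^*=\sup_{-\Delta\le t\le S}|M_t-M_{-\Delta}|$. The mean population at time $-\Delta$ is $O(n)$, so $\E (M^*)^2=O(n)$. Induction over the $J$ batches in \eqref{queue} gives
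\begin{equation}\label{cycle}
\sup_{-\Delta\le t\le S}|X_t|\le C(|X|+M^*),\qquad|X_S-AX|\le C\Big(M^*+\frac{(|X|+M^*)^3}{n^2}\Big),
\end{equation}
where $C$ depends only on the path of $L$ over the cycle.

\emph{Step 1: the imbalance cannot collapse quickly.} For real $y$ and $e$,
\[
|y|+\sqrt n\le(|y+e|+\sqrt n)(1+|e|/\sqrt n).
\]
Between batches, $X_t$ decays exponentially, up to an error of at most $2M^*$. At the $j^\text{th}$ batch, whose jump has size $x_j$, a nonzero imbalance is multiplied by $1-c_jx_j$, up to the same error. Here $c_j$ is determined by the past, and we set $c_j=0$ if the imbalance is zero. Hence $H_t\ge H_0-\Xi$ throughout the cycle, where
\[
\Xi=\mu S+\sum_{j=1}^J\log^-|1-c_jx_j|+(2J+1)\log(1+2M^*/\sqrt n).
\]
Regularity gives $\PP(|1-cx_j|\le\epsilon)\le C\epsilon$ uniformly in $c$, even given the past and all the jump times. So $\E\,\Xi^2$ is bounded uniformly in $n$.

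\emph{Step 2: $|X|/\sqrt n\to\infty$ in probability.} Let $u$ be the cut $k$ cycles after time zero, so that $X_u$ has the law of $X$. Fix $K$. By Step 1, the probability that $|X_u|\le K\sqrt n$ and $|X|>K'\sqrt n$ is uniformly small when $K'$ is large.

On the event $|X|\le K'\sqrt n$, Equation~\eqref{cycle} shows that the imbalance is $O(\sqrt n)$ in probability throughout these $k$ cycles. Apply the coupling from Step 3 of Theorem~\ref{onset} to the customers arriving after time zero. It gives $X_u=Y_u^0+Y'+o(\sqrt n)$ in probability, where $Y'$ is determined by $L$ and the earlier customers. Given $L$, the variable $Y_u^0$ is independent of $(X,Y')$. The Berry--Esseen inequality then yields
\[
\limsup_{n\to\infty}\PP(|X|\le K\sqrt n)\le\E\min\big(1,CK/\sigma(u)\big).
\]
If $x$ is the last jump of the first cycle and $A_i$ is the multiplier of cycle $i$, then $\sigma(u)\ge\sqrt x\,e^{-\mu\Delta}|A_2\cdots A_k|$. This tends to infinity almost surely as $k\to\infty$.

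\emph{Step 3: no mass at zero.} Let $\pi$ be a subsequential limit of the laws of $|X|/n$. Along that subsequence, choose $\epsilon_n\to0$ so slowly that $\PP(e^{H_0}\le\epsilon_n^2n)$ and $\PP(e^{H_0}\le\epsilon_n^{1/2}n)$ both tend to $\pi(\{0\})$. Put $h_n=\log(\epsilon_nn)$, and fix $c>0$ with $\E\min(\log|A|,c)>0$. Stationarity and Step 1 give
\begin{align*}
0&=\E\big[\min(H_S,h_n)-\min(H_0,h_n)\big]\\
&\ge\E\big[\min(H_S-H_0,c);\,H_0\le h_n-c\big]-\E\big[\Xi;\,h_n-c<H_0<h_n+\Xi\big].
\end{align*}
The last term tends to zero, since $\Xi$ is bounded in $L^2$ and the event has vanishing probability. On the event $H_0\le h_n-c$, Step 2 and \eqref{cycle} give $H_S-H_0-\log|A|\to0$ in probability. The multiplier $A$ is independent of $H_0$. By uniform integrability, the first term tends to $\pi(\{0\})\,\E\min(\log|A|,c)$. Hence $\pi(\{0\})=0$.

This proves the assertion at the cuts. Averaging over a cycle gives
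\[
\PP(|X_\infty(n)|\le\epsilon n)\le\frac{\E\big[S;\,H_0-\Xi\le\log(\epsilon n+\sqrt n)\big]}{\E S},
\]
which proves it in steady state. The last sentence of the theorem follows from Theorem~\ref{threshold}.
\end{proof}

\section{Conclusion and Final Remarks}\label{concSec}

Batch arrivals do influence the bifurcation in queues with delayed information. The fluid threshold is set by the growth of $\E W_k$, and the batch threshold by that of $\E\log W_k$. For batches arriving at a finite rate these always differ. For geometric batch sizes we obtain a sharp transition in the queue itself: the steady-state imbalance is $O(\sqrt n)$ at every delay when $R<R^*$, and of order $n$ at long delays when $R>R^*$.

Several questions remain. For fixed and logarithmic batch sizes we have proved the onset of imbalance, but not the steady-state conclusion of Theorem~\ref{steady}. We have not shown that the null set of gains in Theorem~\ref{threshold} is empty, nor that Theorem~\ref{balance} holds at $R=R^*$. Finally, the polynomial \eqref{Zdef} relies on exponential service, so general service distributions will need a different way to control cancellation.

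\end{document}
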